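# Budgeted Influence Maximization over Homogeneous Groups in Time Polylogarithmic in the Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-level influence maximization describes $n$ individuals by $m\ll n$ groups, in the hope that the cost of choosing seeds will depend on $m$ rather than $n$. Existing methods obtain this saving by optimizing a surrogate or a large-population limit. We show that neither is needed in the independent cascade model with homogeneous groups, where the infection probability between two individuals is given and depends only on their groups. Group sizes and probabilities are otherwise arbitrary. We give randomized algorithms that (1) sample the final infection counts within total variation distance $\delta$, (2) estimate the expected spread within a factor $1\pm\varepsilon$, and (3) select seeds under a budget with approximation ratio $1-1/e-\varepsilon$. All guarantees refer to the individual-level cascade. The running times are polynomial in $m$, $\log n$, $1/\varepsilon$, $\log(1/\delta)$ and the bit length of the probabilities and costs, even at the epidemic threshold.

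## 1 Introduction

Influence maximization asks for seeds that trigger the largest expected cascade in a social network [17]. In advertising and public health, the available description of the network is often coarse, consisting of groups and the strengths of influence between them. Yan et al. [26] proposed to solve the budgeted problem directly at this level, partly because there are far fewer groups than individuals. They assume an underlying independent cascade (IC) and homogeneous groups. Their algorithm GLIMB, however, optimizes a deterministic recursion on infection ratios, and no bound relates that recursion to the underlying cascade.

This leaves a basic question. Can the true spread be computed and maximized at a cost governed by the number of groups? The natural approaches meet three obstacles. (1) Algorithms that work on the individual-level network take time polynomial in the population $n$. (2) One can simulate the infection counts generation by generation, but already for one group with infection probability $1/n$, large outbreaks last for order $n^{1/3}$ generations [19]. (3) In the same example, a constant share of the expected spread of one seed comes from outbreaks of probability $\Theta(n^{-1/3})$ [1], which plain Monte Carlo misses. With many groups of different sizes, these effects can be nested at many scales.

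In this paper, we answer the question positively for the IC model with homogeneous groups and given probabilities. In time polynomial in the length of the group-level description, with group sizes written in binary, we can

- sample the final infection counts to any prescribed accuracy in total variation (Theorem 1);
- approximate the expected spread to relative error $\varepsilon$, with polynomial dependence on $1/\varepsilon$ (Theorem 2);
- find a $(1-1/e-\varepsilon)$-approximate choice of seed groups, or of seed numbers per group, under a budget (Theorem 3 and Corollary 1).

The group graph may be directed and cyclic, and no distance from criticality is assumed. Improving the ratio $1-1/e$ by a constant is NP-hard even for groups of size one [10,17]. To our knowledge, no algorithm polynomial in $m$ and $\log n$ was known for any of the three tasks.

Two ideas are involved. The sampler repeatedly jumps to the end of a pessimistic deterministic version of the outbreak. A potential function shows that the randomness left after each jump ends the outbreak within $O(m^2\log^2(n/\delta))$ jumps. The estimator clones promising runs of the sampler. Its cost is controlled by an inequality that bounds the gain from restarting an outbreak in a fresh population.

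Section 2 discusses earlier work and Sect. 3 sets up the model. Section 4 presents the sampler, Sect. 5 treats estimation and seed selection, and Sect. 6 concludes.

## 2 Related Work

Four lines of work are relevant: (1) individual-level influence maximization, (2) group-level models, (3) fast simulation, and (4) rare-event estimation.

*Individual-level influence maximization* rests on the submodularity of the spread [17]. Reverse sampling [5] has recently led to nearly linear time for every cardinality budget [22,27]. These bounds are in the size of the explicit network, which can be exponential in the length of our input. For general costs, Sviridenko [25] obtains the ratio $1-1/e$ from a value oracle. Our task is to supply that oracle.

*Group-level models* of influence appear in [7,18,26], and seed selection on stochastic block models is analyzed under conditions on the densities in [3]. In epidemiology, our model is the multitype Reed–Frost epidemic. Limit theorems for its final size and for related models [6,20] let the population grow while the scaled parameters converge. They do not give relative-error guarantees for an arbitrary finite instance.

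*Fast simulation* of final sizes is surveyed in [15]. We use Sellke's threshold construction [23]. Friedrich and Levine [12] skip the intermediate states of growth models through a least action principle, and our jumps are justified in the same spirit. Batching methods for population protocols and reaction networks [4,21] handle more general dynamics, but gain a factor of at most about $\sqrt n$. Extinction probabilities of multitype branching processes can be approximated in polynomial time, including at criticality [9]. That problem concerns a deterministic fixed point in an infinite population.

*Rare-event estimation* by splitting is classical; see [2] for an algorithmic treatment. Refining importance weights along an annealing schedule follows [16]. The closest result to Theorem 2 is the recent approximation scheme of Feng, Fu and Guo [11] for two-terminal reliability in directed graphs, which restarts explorations from saved states. Its running time is polynomial in the number of vertices. Theorem 2 implies the existence of such a scheme (see Sect. 5.2), although with a worse polynomial, and allows each vertex to stand for exponentially many individuals.

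## 3 Group-Level Cascade Model

The input consists of nonempty groups $M_1,\dots,M_m$, their sizes $n_i$ in binary, and rational probabilities $p_{ij}\in[0,1]$. Each arc from a member of $M_i$ to a different individual in $M_j$ is *live* independently with probability $p_{ij}$. The infected individuals are those reachable from the seeds along live arcs. By symmetry, their expected number $\sigma(a^0)$ depends only on the vector $a^0$ of seed counts.

Groups of size one give every IC network. The model also covers unobserved ties: if a directed tie from a member of $M_i$ to a member of $M_j$ exists independently with probability $c_{ij}$ and transmits with probability $p$, then averaging over the ties gives $p_{ij}=c_{ij}p$.

Inequalities and minima of vectors are coordinatewise, $|x|$ is the sum of the coordinates of $x\ge0$, and $e_j$ is the $j$-th unit vector. From now on, $n\ge2$ is the population rounded up to a power of two. Table 1 lists the main symbols.

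**Table 1.** Notations

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $s$ | Initially uninfected counts | $a^0$ | Seed counts |
| $w_{ij}$ | Hazard from $M_i$ to $M_j$ | $Z$ | Final counts of new infections |
| $x$ | Infected amounts already processed | $z$ | New infections so far |
| $a$ | Reserve $a^0+z-x$ | $u$ | Amounts processed in one step |

### 3.1 Hazards and Residual Outbreaks

Write $p_{ij}=1-e^{-w_{ij}}$. Changing every probability by at most $\gamma$ changes the law of the live arcs by at most $n^2\gamma$ in total variation, and changes $\sigma$ by at most $n^3\gamma$. At this cost, we may assume that the $w_{ij}$ are rationals in $[0,W]$, where $1\le W=O(\log(1/\gamma))$. Put

$$t_i(x)=\sum_j w_{ji}x_j .$$

For an integer vector $s\ge0$ and a real vector $a\ge0$, take the live-arc graph on $s_i$ members of each group $i$. Add a source whose arc to each member of group $i$ is live independently with probability $1-e^{-t_i(a)}$. Let $Z(s,a)$ count the individuals of each group that are reachable from the source. Merging the seeds into one source gives

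$$\sigma(a^0)=|a^0|+\mathbb E|Z(s,a^0)|,\qquad s_i=n_i-a^0_i. \tag{1}$$

In the lemmas below, $s$ and $a^0$ are arbitrary nonnegative integer vectors with $|s|,|a^0|\le n$.

### 3.2 Outbreaks as Least Fixed Points

Following [23], give each of the $s_i$ individuals of group $i$ an independent *threshold*, uniform on $[0,s_i]$. Let $N_i(\lambda)$ count those thresholds that are at most $\lambda$. For real $x\ge0$, define

$$\Lambda_i(x)=s_i\bigl(1-e^{-t_i(x)}\bigr),\qquad F_i(x)=a^0_i+N_i(\Lambda_i(x)).$$

The map $F$ is monotone and takes finitely many values. Its iterates from $0$ therefore reach its least fixed point $x^*$. Put $Z=x^*-a^0$.

A *state* is a pair $(x,z)$ with $z=N(\Lambda(x))$. Its *reserve* is $a=a^0+z-x=F(x)-x$. Fractional values of $x$ are allowed.

**Lemma 1.** *Condition on the thresholds in $[0,\Lambda_i(x)]$ for all $i$, and suppose that they imply $a\ge0$ and $x\le x^*$. Then $Z-z$ has the law of $Z(s-z,a)$. In particular, $Z$ has the law of $Z(s,a^0)$.*

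*Proof.* A threshold exceeding $\Lambda_i(x)$ is at most $\Lambda_i(x+u)$ with conditional probability $1-e^{-t_i(u)}$. The iterates $x^k=F^k(x)$ increase, and $x^1-x^0=a$. Given the past, $x^{k+1}-x^k$ thus counts the remaining individuals who succeed in independent trials of probability $1-e^{-t_i(x^k-x^{k-1})}$. These are the transition probabilities of the breadth-first layers in the graph defining $Z(s-z,a)$. The iterates end at a fixed point that is at most $x^*$, hence equal to $x^*$. Finally, $x^*-x^1=Z-z$. ∎

Fix a state with $a\ge0$. For $v\ge0$, put

$$\mu(v)=\Lambda(x+v)-\Lambda(x),\qquad \xi(v)=N(\Lambda(x+v))-z.$$

A *step* $u\ge0$ moves to $(x+u,\,z+\xi(u))$. It may process more than the current reserve, so we must check that the outbreak really gets that far. Define

$$v^0=0,\qquad v^{k+1}=\min\{u,\ a+\xi(v^k)\}. \tag{2}$$

This sequence increases and is eventually constant. Its limit satisfies $\bar v=\min\{u,a+\xi(\bar v)\}$. We call the step *legal* if $\bar v=u$.

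Legality depends only on the thresholds up to $\Lambda(x+u)$. A legal step leaves a nonnegative reserve. It also preserves $x\le x^*$, by induction from $x+v^{k+1}\le F(x+v^k)$.

## 4 The LEAP Algorithm

We first construct long steps that are legal with high probability, and then bound the number of steps.

### 4.1 Choosing a Step

For $0<\delta<1$, put $L=\lceil8\ln(2n^2/\delta)\rceil$. Call the thresholds *regular* if, for every $i$, each interval $(\lambda,\lambda+\mu]\subseteq[0,s_i]$ contains at least $\mu-\sqrt{L\mu}$ thresholds of group $i$.

Regularity fails with probability at most $\delta/2$. Indeed, the condition is trivial for $\mu\le L$. A longer interval contains one with integer endpoints and length $\mu'\ge\mu-2$. By Chernoff's bound, the latter holds fewer than $\mu'-\frac12\sqrt{L\mu'}$ thresholds with probability at most $e^{-L/8}$. There are at most $n^2$ such intervals, and $\frac12\sqrt{L\mu}\ge2$.

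**Lemma 2.** *From a state with $a\ge0$, one can compute deterministically in polynomial time a vector $b\ge0$ such that the step $u=a+b$ has the following properties.*

1. *For every $j$, $\ \mu_j(u)-b_j\le4\sqrt{L\mu_j(u)}$.*
2. *If the thresholds are regular, then the step is legal, and for every $j$ either $b_j=0$ or $\xi_j(u)\ge b_j+1$.*

*Proof.* For integers $k\ge0$, let $\ell_k(\mu)=(1-2^{-k})\mu-(2^k-1)L$, so that $\ell_0=0$. Direct subtraction, together with $\sqrt{L\mu}\le2^{-k}\mu+2^{k-2}L$, gives

$$\ell_{k+1}(\mu)\ge\ell_k(\mu)\iff\mu\ge2\cdot4^kL,\qquad \mu-\sqrt{L\mu}\ge\ell_k(\mu)+L/2\quad(k\ge1). \tag{3}$$

Let $\beta=1/(m\log_2n)$. Start with $b=0$, levels $k_j=0$ and a counter $\nu=0$. While some $\mu_j(a+b)$, evaluated to within $1$, is at least $3\cdot4^{k_j}L$, increase that $k_j$ and $\nu$ by one, and form

$$C=\bigl\{c\ge b:\ c_j=0\text{ if }k_j=0,\quad c_j\le\ell_{k_j}(\mu_j(a+c))+\nu\beta\text{ if }k_j\ge1\bigr\}.$$

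Then replace $b$ by a point of $C$ whose coordinate sum is within $1$ of the maximum.

*Running time.* Since $\mu_j\le n$, no level exceeds $\log_2n$. Thus there are at most $m\log_2n$ iterations, and $\nu\beta\le1$. The set $C$ is convex because each $\mu_j$ is concave, and it lies in $[0,n+1]^m$. By (3), the previous $b$ satisfies the new upper constraints with slack $\beta$. Hence $C$ contains a known cube of side $\beta$ in the coordinates with $k_j\ge1$.

The constraints and their gradients can be evaluated to any precision in polynomial time. The ellipsoid method [13] therefore finds an almost feasible, almost optimal point. Moving it slightly toward the center of the cube and rounding to a fixed dyadic grid of polynomial bit length gives the required point of $C$. Using one grid throughout also keeps the bit length of $x$ bounded from step to step.

*Property 1.* At termination, $\mu_j:=\mu_j(u)\le4^{k_j+1}L$. If $k_j=0$, this gives $\mu_j\le2\sqrt{L\mu_j}$.

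Suppose that $k=k_j\ge1$. Then also $\mu_j\ge2\cdot4^{k-1}L$. By monotonicity of $\mu$, the last set $C$ is closed under coordinatewise maxima. It therefore has a greatest element $\bar c$, at which every upper constraint is tight. Hence $b_j\ge\bar c_j-1\ge\ell_k(\mu_j)-1$, and

$$\mu_j-b_j\le2^{-k}\mu_j+2^kL\le(2+\sqrt2)\sqrt{L\mu_j}.$$

*Property 2.* Join the successive values of $b$ by segments. This gives an increasing path from $0$, and each segment lies in its set $C$. By regularity and (3), each coordinate $j$ is either zero throughout a segment or satisfies $\xi_j(a+c)\ge c_j+1$ at all of its points $c$. This proves the last assertion.

For legality, note that $a\le\bar v$. If $a+c\le\bar v$ at a point $c$ of a segment, then every coordinate that moves on this segment satisfies

$$\bar v_j=\min\{u_j,\ a_j+\xi_j(\bar v)\}\ge\min\{u_j,\ a_j+c_j+1\}.$$

Thus $a+c'\le\bar v$ for every later point $c'$ of the segment within distance $1$ of $c$. Induction along the path gives $u\le\bar v$. ∎

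**Algorithm 1.** The LEAP Algorithm

```
Input : Counts s and a⁰; hazards w; accuracy δ.
Output: A vector z of new infections.
1  x ← 0; z ← 0; a ← a⁰;
2  for r = 1, ..., R do                          // R is given by Lemma 5
3      if a ≠ 0 and every a_j lies in {0} ∪ [1, ∞) then
4          compute b by Lemma 2; u ← a + b;
5          draw independent ξ_i ~ Binomial(s_i − z_i, 1 − exp(−t_i(u)));
6          x ← x + u; z ← z + ξ; a ← ξ − b;
7  return z;
```

In each round, LEAP processes the reserve together with an amount $b$ borrowed against future infections (line 4). It then draws the infections that this causes (line 5) and repays the loan (line 6). For the analysis, we read $\xi=\xi(u)$ off the thresholds, which gives the same law.

Call a run *sound through round $r$* if all its steps so far are legal and all its reserves so far have coordinates in $\{0\}\cup[1,\infty)$. Soundness and the current state are determined by the thresholds already passed, so Lemma 1 applies to a sound run at every round. By Lemma 2, regular thresholds give a sound run.

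Call a run *good* if it is sound through round $R$ and ends with $a=0$. A good run ends at a fixed point $x\le x^*$, and so returns exactly $Z$.

### 4.2 Bounding the Number of Rounds

By Property 1, the predicted new reserve is at most $O(\sqrt L)$ standard deviations. The next lemma deduces that no positive weighting of the new reserve is concentrated. Put $\rho=1/(160\sqrt{mL})$.

**Lemma 3.** *Let $\xi_j$ be independent Poisson variables with means $\mu_j$, and let $b_j\ge0$ satisfy $\mu_j-b_j\le4\sqrt{L\mu_j}$. For every positive vector $\psi$ and every $Y>0$,*

$$\Pr\bigl[\,|\psi\cdot(\xi-b)-Y|<\rho Y\,\bigr]\le2/3 .$$

*Proof.* Call $j$ *light* if $\psi_j<2\rho Y$, and *heavy* otherwise. Let $X=\sum_{j\text{ light}}\psi_j(\xi_j-b_j)$, with variance $\tau^2=\sum_{j\text{ light}}\psi_j^2\mu_j$.

(1) Suppose that $\tau\ge10\rho Y$. Split each Poisson variable into many independent pieces and apply the Berry–Esseen theorem, whose constant is less than $1$ [24]. In the limit, the distribution function of $X$ differs from a normal one by at most

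$$\sum_{j\text{ light}}\psi_j^3\mu_j/\tau^3\le2\rho Y/\tau\le1/5 .$$

Hence $X$ lies in any given interval of length $2\rho Y$ with probability at most $\frac1{5\sqrt{2\pi}}+\frac25<\frac12$. Conditioning on the heavy coordinates proves the claim.

(2) Suppose that $\tau<10\rho Y$. By Cauchy–Schwarz, $\mathbb EX\le4\sqrt{mL}\,\tau\le Y/4$. If all heavy $\xi_j$ vanish, the event in the lemma requires $X>3Y/4$. By Chebyshev's inequality, this has probability at most $1/4$.

The sum $\sum_{j\text{ heavy}}\psi_j\xi_j$ consists of a Poisson number $\kappa$ of independent jumps, each at least $2\rho Y$. Given $X$ and the sequence of jump sizes, at most one value of $\kappa$ produces the event. A Poisson variable takes any given positive value with probability at most $1/e$. The total probability is therefore at most $1/4+1/e<2/3$. ∎

The potential will be built from

$$H(y)=\frac{\sqrt y}{1+y},\qquad Q(Y,Y')=H(Y)+H'(Y)\bigl(1-e^{Y-Y'}\bigr).$$

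The function $H$ increases on $[0,1]$, decreases afterwards, and satisfies

$$|yH'(y)|\le H(y)/2. \tag{4}$$

**Lemma 4.** *For $Y>0$ and $Y'\ge0$, we have $Q(Y,Y')\ge H(Y')$. If $|Y'-Y|\ge\rho Y$, then $Q(Y,Y')\ge H(Y')+\rho^2H(Y)/96$.*

*Proof.* Differentiation gives

$$H'(y)+H''(y)=-\frac{2y^3-3y^2+4y+1}{4y^{3/2}(1+y)^3}\le-\frac1{12y^{3/2}},$$

since $3(2y^3-3y^2+4y+1)-(1+y)^3=y(5y^2-12y+9)+2>0$. The derivative of $Q(y,Y')$ in $y$ is $(H'+H'')(y)(1-e^{y-Y'})$, and $Q(y,Y')\to H(Y')$ as $y\to Y'$. Hence

$$Q(Y,Y')-H(Y')\ge\frac1{12}\int y^{-3/2}\bigl(1-e^{-|y-Y'|}\bigr)\,dy,$$

where the integral is over the interval between $Y$ and $Y'$. This proves the first claim.

For the second, keep only the subinterval of length $\rho Y/2$ adjacent to $Y$. On it, $y^{-3/2}\ge Y^{-3/2}/2$ and $1-e^{-|y-Y'|}\ge\rho Y/(2(1+Y))$. Multiplying these bounds gives the claim. ∎

**Lemma 5.** *For a suitable $R=O\bigl(mL(m\log(nW)+L)\bigr)$, the run of LEAP is good with probability at least $1-\delta$.*

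*Proof.* Call a run *alive* after round $r$ if it is sound through that round, $a\ne0$ and $z\le s$. It suffices to show that the run is alive after round $R$ with probability at most $\delta/2$.

*Poissonization.* The run is a deterministic function of $N_1,\dots,N_m$. Replace these by independent unit-rate Poisson processes on the intervals $[0,s_i]$. The original law is recovered by conditioning on $N_i(s_i)=s_i$ for all $i$, an event of probability at least $(e\sqrt n)^{-m}$. We work in the Poisson model and pay the reciprocal of this probability at the end.

*The potential.* Let $D_{ij}(x)=\partial\Lambda_i/\partial x_j=s_iw_{ji}e^{-t_i(x)}$. Let $\varphi(x)$ be the greatest nonnegative solution of

$$\varphi_j=\frac1n+\sum_iD_{ij}(x)\bigl(1-e^{-\varphi_i}\bigr),\qquad j=1,\dots,m. \tag{5}$$

This is a perturbed survival equation for the branching process that approximates the outbreak at $x$. By the Knaster–Tarski theorem, $\varphi(x)$ exists, lies in $[1/n,2nW]^m$, and is nonincreasing in $x$, because $D(x)$ is nonincreasing.

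For positive $\psi$, put

$$\Gamma(\psi,a)=H(\psi\cdot a)\prod_j\sqrt{\psi_j}.$$

By (4), $\Gamma$ is nondecreasing in each $\psi_j$. Define $\Psi=\Gamma(\varphi(x),a)\,e^{-|x|/n}$ for a run that is alive, and $\Psi=0$ otherwise.

*One round.* Condition on an alive state, with step $u=a+b$, and put $x'=x+u$. Choose $\psi$ with $\varphi(x')\le\psi\le\varphi(x)$ by the first applicable rule:

1. if $\varphi(x)\cdot a\le1$, take $\psi=\varphi(x)$;
2. if $\varphi(x')\cdot a\ge1$, take $\psi=\varphi(x')$;
3. otherwise, take a convex combination of the two with $\psi\cdot a=1$.

Put $Y=\psi\cdot a>0$ and $Y'=\psi\cdot(a+\xi(\bar v)-\bar v)\ge0$. Along the sequence (2), the increments of $\xi$ are conditionally Poisson. Therefore

$$\exp\Bigl(-\psi\cdot\xi(v^k)+\sum_i\mu_i(v^k)(1-e^{-\psi_i})\Bigr)$$

is a bounded martingale of mean $1$. Passing to the limit gives

$$\mathbb E\exp\Bigl(Y-Y'-\psi\cdot\bar v+\sum_i\mu_i(\bar v)(1-e^{-\psi_i})\Bigr)=1. \tag{6}$$

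Since $\bar v\le u$, we have $D(x')\bar v\le\mu(\bar v)\le D(x)\bar v$. We combine this with (5) and (6).

- Under rule 1, the sum in (6) is at most $\psi\cdot\bar v$. So $\mathbb Ee^{Y-Y'}\ge1$, while $H'(Y)\ge0$.
- Under rule 2, the sum is at least $\psi\cdot\bar v-|u|/n$. So $\mathbb Ee^{Y-Y'}\le e^{|u|/n}$, while $-H(Y)/2\le H'(Y)\le0$.
- Under rule 3, $H'(Y)=0$.

In all cases,

$$\mathbb E\,Q(Y,Y')\le H(Y)\Bigl(1+\tfrac12\bigl(e^{|u|/n}-1\bigr)\Bigr). \tag{7}$$

Let $\mathcal B$ be the event that the step is legal and $|Y'-Y|<\rho Y$. A legal step has $Y'=\psi\cdot(\xi(u)-b)$, so Lemmas 2 and 3 give $\Pr[\mathcal B]\le2/3$. Moreover,

$$Q(Y,Y')\ge H(Y')\,\mathbf 1[\text{legal}]+\frac{\rho^2}{96}H(Y)\,\mathbf 1[\mathcal B^c].$$

This follows directly from Lemma 4, except when the step is illegal and $|Y'-Y|<\rho Y$. In that case, $Q\ge H(Y')\ge H(Y)/2$ by (4). Taking expectations, using (7), and writing $c=\rho^2/288\le1/2$, we get

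$$\mathbb E\bigl[H(Y')\mathbf 1[\text{legal}]\bigr]\le(1-c)\,e^{|u|/n}H(Y).$$

Since $\varphi(x')\le\psi\le\varphi(x)$, the monotonicity of $\Gamma$ shows that the next potential has expectation at most $(1-c)\Psi$.

*Conclusion.* Initially, $\Psi\le(2nW)^{m/2}$. An alive state has $|x|+|a|\le2n$ and some $a_j\ge1$. Hence $1/n\le\varphi(x)\cdot a\le4n^2W$, and $\Psi\ge n^{-m/2}e^{-2}/(4nW)$. Apply Markov's inequality and return to the original law. The run is alive after round $R$ with probability at most $(nW)^{O(m)}e^{-cR}$. Since $1/c=O(mL)$, the stated $R$ suffices. ∎

**Theorem 1.** *In the model of Sect. 3, the final infection counts for any seed vector can be sampled within total variation distance $\delta$, in time polynomial in the input length and $\log(1/\delta)$. The sampler uses $O(m^2\log^2(n/\delta))$ rounds of $m$ binomial draws.*

*Proof.* Round the hazards with $\gamma=\delta/(3n^2)$, run LEAP with accuracy $\delta/3$, and return $a^0+z$. By Lemmas 1, 2 and 5, it remains only to implement the binomial draws.

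A binomial mass function is unimodal, and Stirling's series evaluates its logarithm to any precision in polynomial time. Binary search on both sides of the mode cuts its range into polynomially many intervals, on each of which it either varies by a factor of at most $4$ or is negligible. Discard the negligible intervals, and use rejection sampling from the resulting piecewise constant envelope. The total error of these operations can be made at most $\delta/3$ in polynomial time. ∎

## 5 The SPLIT Algorithm

Averaging runs of LEAP gives additive error $\varepsilon n$, but the spread may be far smaller than $n$. To obtain relative error, we clone runs in proportion to the value that their reserve would have in a fresh population.

Fix $s$ and a truncation level $1\le y\le n$. Define

$$V(s',a)=\mathbb E\min\{y,|Z(s',a)|\},\qquad U_y(a)=1+V(s,a).$$

The function $V$ is nondecreasing in both arguments. It is subadditive in $a$, because the arcs of a source for $a+a'$ are the union of the arcs of independent sources for $a$ and $a'$.

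### 5.1 Restarting in a Fresh Population

A fresh population overvalues the reserve, since it ignores depletion. The next lemma shows that the overvaluation is large only when the depletion was unlikely. Put $\pi_l(k)=\Pr[Z_l(s,a^0)\ge k]$.

**Lemma 6.** *For every real $a\ge0$ and every integer vector $z\ge0$ with all $\pi_l(z_l)>0$,*

$$V(s,a)\le V(s-z,a)+\sum_{l=1}^m\frac{V(s,a^0)}{\pi_l(z_l)}.$$

*Proof.* Use one live-arc graph with two independent sources, $o$ for $a^0$ and $o'$ for $a$. Let $A$ be the set of individuals reachable from $o$. For a fixed set $X$ of individuals, let $f_X$ be the minimum of $y$ and the number of individuals reachable from $o'$ after $X$ is deleted. Write $\bar f(X)=\mathbb Ef_X$.

No live arc leaves $A$, so $f_X\le\min\{y,|A|\}+f_{X\cup A}$. The event that $A$ equals a given set depends only on arcs whose tails are $o$ or lie in that set. Thus $\mathbb E[f_{X\cup A}\mid A]=\bar f(X\cup A)$.

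Both $f_X$ and the event $\mathcal E=\{|A\cap M_l|\ge z_l\}$ are increasing in the live arcs. By Harris's inequality [14], they are positively correlated. Hence

$$\bar f(X)\le\mathbb E[f_X\mid\mathcal E]\le\frac{V(s,a^0)}{\pi_l(z_l)}+\mathbb E[\bar f(X\cup A)\mid\mathcal E].$$

So there is a fixed set $X'\supseteq X$, with at least $z_l$ members in group $l$, for which $\bar f(X)\le V(s,a^0)/\pi_l(z_l)+\bar f(X')$.

Apply this for $l=1,\dots,m$, starting from $X=\emptyset$. The final set has at least $z_l$ members in every group $l$, so its value of $\bar f$ is at most $V(s-z,a)$. ∎

### 5.2 Estimating the Influence Spread

A table $(T_{jk})$, with $1\le j\le m$ and $0\le k\le\log_2n$, is *valid for $y$* if

$$U_y(2^ke_j)\le T_{jk}\le4U_y(2^ke_j).$$

Put $T_j(\alpha)=1$ for $\alpha<1$, and $T_j(\alpha)=T_{j,\lceil\log_2\alpha\rceil}$ for $1\le\alpha\le n$. By subadditivity, a valid table satisfies

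$$U_y(\alpha e_j)\le T_j(\alpha)\le8U_y(\alpha e_j)\qquad\text{for }\alpha\in\{0\}\cup[1,n]. \tag{8}$$

For $0<\varepsilon<1$, consider LEAP with $\delta=\varepsilon/(8n^2)$. Its states $\omega_0,\dots,\omega_R$ form a Markov chain, whose kernel we denote by $P$. Reserve coordinates never exceed $n$, so we may define

$$g(\omega)=1+\min\{y,|z|\},\qquad\Phi(\omega)=\sum_j\bigl(\min\{y,z_j\}+T_j(a_j)\bigr).$$

**Algorithm 2.** The SPLIT Algorithm

```
Input : Counts s and a⁰; hazards w; level y; a table valid for y; accuracy ε.
Output: An estimate of U_y(a⁰).
1  place K = ⌈1000 m R / ε²⌉ particles at ω₀;
2  for r = 1, ..., R do
3      replace each particle, at ω say, by independent Poisson numbers of
       particles at the states ω′, with means P(ω, ω′) Φ(ω′) / Φ(ω);
4  return (Φ(ω₀) / K) · (sum of g(ω) / Φ(ω) over all particles);
```

Line 3 favors valuable successors, including very unlikely ones, and line 4 undoes this bias.

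**Lemma 7.** *Given a valid table, SPLIT can be run in time polynomial in the input length and $1/\varepsilon$, and returns $U_y(a^0)$ within a factor $1\pm\varepsilon$ with probability at least $3/4$.*

*Proof.* Write $U=U_y(a^0)\ge1$. We have $1\le\Phi\le9mn$ everywhere, and $U\le\Phi(\omega_0)\le8mU$ by (8) and subadditivity. Let $\mathcal S_r$ be the event that LEAP is sound through round $r$, and let $\mathcal G\subseteq\mathcal S_r$ be the event that it is good. By induction, the expected number of particles at $\omega$ after round $r$ is

$$K\Pr[\omega_r=\omega]\,\Phi(\omega)/\Phi(\omega_0). \tag{9}$$

*Number of particles.* On $\mathcal S_r$ we have $z\le Z$. Thus (8) gives $\Phi(\omega_r)\le m\min\{y,|Z|\}+8m(1+V(s,a))$. Lemma 6 and the bound $V\le y$ give

$$V(s,a)\le V(s-z,a)+\sum_l\min\{y,\ U/\pi_l(Z_l)\}.$$

By Lemma 1,

$$\mathbb E\bigl[V(s-z,a)\mathbf 1[\mathcal S_r]\bigr]=\mathbb E\bigl[\min\{y,|Z-z|\}\mathbf 1[\mathcal S_r]\bigr]\le U .$$

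Also, $\Pr[\pi_l(Z_l)\le\alpha]\le\alpha$ for all $\alpha\ge0$. So each term of the sum over $l$ has expectation at most

$$\int_0^y\min\{1,U/\lambda\}\,d\lambda\le U(1+\ln n).$$

The complement of $\mathcal S_r$ contributes at most $9mn\delta$ to $\mathbb E\Phi(\omega_r)$. Altogether, $\mathbb E\Phi(\omega_r)=O(m^2\log n)\,U$. By (9), each round has $O(Km^2\log n)$ particles in expectation.

*Accuracy.* Let $h_r(\omega)=\mathbb E[g(\omega_R)\mid\omega_r=\omega]$. By Lemma 5, $|h_0(\omega_0)-U|\le n\delta$. We also have

$$g(\omega_R)\le(1+\min\{y,|Z|\})\,\mathbf 1[\mathcal S_r]+2n\,\mathbf 1[\mathcal G^c].$$

Given a sound history through round $r$, Lemma 1 bounds the expectation of the first term by $1+\min\{y,|z|\}+V(s-z,a)$. By subadditivity and (8), this is at most $\Phi(\omega_r)$. Hence $h_r(\omega_r)\le\Phi(\omega_r)+2n\Pr[\mathcal G^c\mid\omega_r]$. Since $h_r\le2n$ and $\Phi\ge1$,

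$$\mathbb E\bigl[h_r(\omega_r)^2/\Phi(\omega_r)\bigr]\le h_0(\omega_0)+4n^2\delta\le2U. \tag{10}$$

Let $X_r$ be $\Phi(\omega_0)/K$ times the sum of $h_r/\Phi$ over the particles after round $r$. This is a martingale that starts at $h_0(\omega_0)$ and ends at the output. The variance of a Poisson variable equals its mean, so (9) and (10) give

$$\operatorname{Var}X_R=\frac{\Phi(\omega_0)}K\sum_{r=1}^R\mathbb E\frac{h_r(\omega_r)^2}{\Phi(\omega_r)}\le\frac{16mR\,U^2}K\le0.016\,\varepsilon^2U^2 .$$

By Chebyshev's inequality, $X_R$ is within $\varepsilon U/2$ of its mean except with probability $0.064$. The bias is less than $\varepsilon U/2$.

*Implementation.* A particle at a stopped state simply has a Poisson number of copies, of mean $1$. Otherwise, its successor is determined by the binomial vector $\xi$, and

$$\Phi(\omega')=\sum_j\Phi_j(\xi_j),\qquad\Phi_j(k)=\min\{y,z_j+k\}+T_j(k-b_j).$$

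Line 3 is therefore a superposition of $m$ Poisson processes. In the $j$-th, the value $k$ of coordinate $j$ has intensity $\Pr[\xi_j=k]\,\Phi_j(k)/\Phi(\omega)$, and the other coordinates follow their binomial laws.

The range of $k$ splits into $O(\log n)$ known intervals, on each of which $\Phi_j$ varies by a factor of at most $2$. Refining the intervals in the proof of Theorem 1 gives a piecewise constant envelope within a constant factor of the intensity. We generate points from this envelope one at a time and thin them. The expected work is polynomial per parent and per child, and the numerical error can be made exponentially small.

Finally, stop the algorithm after ten times the resulting bound on its expected work. The total failure probability is less than $1/4$. ∎

**Theorem 2.** *In the model of Sect. 3, the spread $\sigma(a^0)$ of any seed vector can be estimated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$.*

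*Proof.* Assume that $a^0\ne0$, so that $\sigma(a^0)\ge1$. Round the hazards with $\gamma=\varepsilon/(4n^3)$, and fix $s$ as in (1). We build valid tables for $y=1,2,4,\dots,n$.

For $y=1$, the constant table $2$ is valid. Given a table valid for $y$, use Lemma 7 to estimate every $U_y(2^ke_j)$ within a factor $1\pm\frac13$. Three times this estimate lies between $2U_y(2^ke_j)$ and $4U_y(2^ke_j)$. Since $U_y\le U_{2y}\le2U_y$, these numbers form a table valid for $2y$.

At $y=n$, estimate $U_n(a^0)$ within a factor $1\pm\varepsilon/2$. By (1), $\sigma(a^0)=|a^0|-1+U_n(a^0)\ge U_n(a^0)$, which gives the required accuracy. There are $O(m\log^2n)$ estimates in all. Taking the median of $O(\log(m\log n/\delta))$ repetitions for each makes them all correct with probability at least $1-\delta$. ∎

Two-terminal reliability is a special case. Given a graph on $m$ vertices with positive arc probabilities $p_e$, make each vertex a group and seed the source. Let the target infect, with probability one, a further group of size $n'=\lceil m/(\varepsilon\prod_ep_e)\rceil$. The spread differs from $n'$ times the reliability by at most $m$, and a nonzero reliability is at least $\prod_ep_e$.

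### 5.3 Selecting Seeds Under a Budget

An *offer* is a set of individuals, described by its count vector, that can be seeded at a given nonnegative rational cost. For a set $S$ of offers, write $\sigma(S)$ for the spread of their union.

**Theorem 3.** *In the model of Sect. 3, let $q$ pairwise disjoint offers and a budget $B$ be given. Let $\mathrm{OPT}$ be the largest spread of a set of offers of total cost at most $B$. In time polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$, one can find a set of cost at most $B$ whose spread is at least $(1-1/e-\varepsilon)\,\mathrm{OPT}$ with probability at least $1-\delta$.*

*Proof.* Discard the offers that cost more than $B$. Let $\sigma_1\le\mathrm{OPT}$ be the largest spread of a single remaining offer. The function $\sigma$ is monotone and submodular [17], so $\sigma(S)\le q\sigma_1$ for all $S$.

Put $\eta=\varepsilon/(18q^3)$. For each nonempty $S$, let $\hat\sigma(S)$ be the estimate of Theorem 2 with relative error $\eta$ and failure probability $\delta2^{-q}$, and let $\hat\sigma(\emptyset)=0$. An estimate is computed only when first needed, and is then stored. With probability at least $1-\delta$, all of them are correct.

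In that case, $\Delta=2\eta q\max_i\hat\sigma(\{i\})$ satisfies $|\hat\sigma-\sigma|\le\Delta\le3\eta q\,\mathrm{OPT}$. Define

$$f(S)=\hat\sigma(S)+2\Delta\,|S|\,(2q-|S|).$$

The added term has first differences at least $2\Delta$ and second differences equal to $-4\Delta$. Hence $f$ is exactly monotone and submodular, and $|f-\sigma|\le3q^2\Delta\le\varepsilon\,\mathrm{OPT}/2$.

Sviridenko's algorithm [25] maximizes a nonnegative monotone submodular function under a budget within a factor $1-1/e$, using $O(q^5)$ evaluations. Applying it to $f$ proves the theorem. ∎

**Corollary 1.** *The guarantee of Theorem 3 holds for (1) choosing seed groups, when seeding $M_i$ has a given cost and infects a given number of its members, and (2) choosing any number of seeds from each group, at a given price per member of that group.*

*Proof.* For (1), use one offer per group. For (2), use binary bundling, as in [8]. Split $M_i$ into offers of sizes $1,2,4,\dots$ for as long as possible, and one remainder. There are $O(\log n)$ offers per group, and every number from $0$ to $n_i$ is a sum of some of their sizes. ∎

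## 6 Conclusion

For independent cascades on homogeneous groups, we have shown that sampling an outbreak, estimating its expected size, and selecting seeds under a budget take time polynomial in the number of groups and the logarithm of the population. The computational saving sought by group-level influence maximization is therefore compatible with the optimal approximation ratio for the true cascade.

The results are theoretical. We have not optimized the polynomials or run experiments, and we take the group-level probabilities as given. Natural next questions are whether the convex programs in LEAP can be replaced by a few Newton steps, and whether Theorem 2 extends to other submodular diffusion models.

## References

1. Aldous, D.: Brownian excursions, critical random graphs and the multiplicative coalescent. Ann. Probab. **25**(2), 812–854 (1997)
2. Aldous, D., Vazirani, U.: "Go with the winners" algorithms. In: FOCS (1994)
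3. Balkanski, E., Immorlica, N., Singer, Y.: The importance of communities for learning to influence. In: NIPS (2017)
4. Berenbrink, P., Hammer, D., Kaaser, D., Meyer, U., Penschuck, M., Tran, H.: Simulating population protocols in sub-constant time per interaction. In: ESA (2020)
5. Borgs, C., Brautbar, M., Chayes, J., Lucier, B.: Maximizing social influence in nearly optimal time. In: SODA, pp. 946–957 (2014)
6. Borgs, C., Huang, K., Ikeokwu, C.: A law of large numbers for SIR on the stochastic block model: a proof via herd immunity. arXiv:2410.07097 (2024)
7. Eftekhar, M., Ganjali, Y., Koudas, N.: Information cascade at group scale. In: KDD (2013)
8. Ene, A., Nguyen, H.L.: A reduction for optimizing lattice submodular functions with diminishing returns. arXiv:1606.08362 (2016)
9. Etessami, K., Stewart, A., Yannakakis, M.: Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. In: STOC (2012)
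10. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45**(4), 634–652 (1998)
11. Feng, W., Fu, Y., Guo, H.: Approximating two-terminal network reliability. arXiv:2608.02523 (2026)
12. Friedrich, T., Levine, L.: Fast simulation of large-scale growth models. Random Struct. Algorithms **42**(2), 185–213 (2013)
13. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
14. Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proc. Camb. Philos. Soc. **56**, 13–20 (1960)
15. House, T., Ross, J.V., Sirl, D.: How big is an outbreak likely to be? Methods for epidemic final-size calculation. Proc. R. Soc. A **469**, 20120436 (2013)
16. Jerrum, M., Sinclair, A., Vigoda, E.: A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. J. ACM **51**(4), 671–697 (2004)
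17. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: KDD, pp. 137–146 (2003)
18. Mehmood, Y., Barbieri, N., Bonchi, F., Ukkonen, A.: CSI: community-level social influence analysis. In: ECML PKDD, pp. 48–63 (2013)
19. Nachmias, A., Peres, Y.: Critical random graphs: diameter and mixing time. Ann. Probab. **36**(4), 1267–1286 (2008)
20. Neal, P.: Multitype randomized Reed–Frost epidemics and epidemics upon random graphs. Ann. Appl. Probab. **16**(3), 1166–1189 (2006)
21. Petrack, J., Doty, D.: Exactly simulating stochastic chemical reaction networks in sub-constant time per reaction. arXiv:2508.04079 (2025)
22. Seddighin, S.: Maximizing social influence in almost linear time. arXiv:2609.36236 (2026)
23. Sellke, T.: On the asymptotic distribution of the size of a stochastic epidemic. J. Appl. Probab. **20**(2), 390–394 (1983)
24. Shevtsova, I.G.: An improvement of convergence rate estimates in the Lyapunov theorem. Dokl. Math. **82**(3), 862–864 (2010)
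25. Sviridenko, M.: A note on maximizing a submodular set function subject to a knapsack constraint. Oper. Res. Lett. **32**(1), 41–43 (2004)
26. Yan, Q., Huang, H., Gao, Y., Lu, W., He, Q.: Group-level influence maximization with budget constraint. In: DASFAA, Part I. LNCS, vol. 10177, pp. 625–641 (2017)
27. Zhang, Z.: Budget-independent influence maximization in nearly linear time. arXiv:2609.23604 (2026)
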